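# Worst-Case Maximal Quantum Leakage under Miscalibrated Symmetric Noise Is a Nevanlinna–Pick Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal quantum leakage (MQL) is certified for a model of an encoder, whereas the noise rates of the real device are known only approximately. We determine what such certificates guarantee for encoders of arbitrary depth on a $d$-dimensional workspace, built from unital gates and Markovian noise with Hermitian jump operators, when only the rates are uncertain. Given bounds on the MQL $\mathcal Q$ at finitely many values of one calibration parameter, we bound it at any other value by a Nevanlinna–Pick problem, which is a semidefinite program. For $d\ge5$, encoders with $d$ secrets approach this bound while meeting the certificates up to an additive $2$ in $2^{\mathcal Q}$. In particular, changing the rates by a factor $e^{\epsilon}$ can raise a leakage near zero to about $\log d-2\log\coth(\epsilon/2)$ bits. For small $\epsilon$, about $\log d/(2\log(4/\epsilon))$ certificates are necessary and sufficient to rule this out along a known calibration direction. In contrast, the MQL of classical and of stabilizer encoders changes by at most $\epsilon\log d$ and $2\epsilon\log d$. The Holevo information of every encoder in the model stays below the nominal MQL plus $\tanh^2(\epsilon/2)\log d$.

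## I. Introduction

Maximal leakage measures how much an observation helps an adversary to guess an arbitrary function of a secret [1]. Its quantum version lets the adversary choose any measurement on a quantum encoding of the secret [2]. Such a worst-case guarantee is useful only if it carries over from the design to the device.

Zhao, Xiao, and Farokhi [3] began the study of this question. They showed that a perturbation of trace norm $\epsilon$ changes $2^{\mathcal Q}$ by at most $\frac{\epsilon}{2}\min\{|\mathcal X|,d\}$, where $\mathcal X$ is the set of secrets. They also asked for tighter bounds under structural assumptions on the encoding. Sharp or fidelity-based continuity bounds have since appeared for conditional entropies [4], [5].

All these results take the distance between the ideal and the actual states as given. What a designer usually knows is each noise rate, up to a relative error. The direct conversion of this knowledge into a distance grows with the running time, and the time-uniform conversions in [6], [7] require mixing assumptions. Moreover, a continuity bound cannot combine certificates obtained at several noise levels.

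In this work, we solve the perturbation problem for rate errors in encoders built from unital gates and symmetric Markovian noise, with no restriction on depth, locality, or mixing.

- **Characterization.** As a function of a calibration parameter, $2^{\mathcal Q}/d$ is an upper envelope of squared moduli of analytic functions bounded by one (Theorem 1). Conversely, on any compact range, every such squared modulus occurs with $d$ secrets, up to an error $O(1/d)$ (Theorem 2). Pick's theorem then gives the optimal use of finitely many certificates (Corollary 1).
- **One certificate can fail badly.** We find the asymptotically sharp modulus of continuity (Corollary 2). On 100 qubits, a one percent rate error can turn essentially zero leakage into 84.7 bits.
- **A few certificates suffice.** Along a known calibration direction, we find how many are needed (Corollary 3). In the same example, six control the whole range to within three bits, and five do not.
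- **The failure needs non-stabilizer dynamics and a worst-case measure.** Classical and stabilizer encoders obey bounds proportional to $\epsilon\log d$ (Theorem 3). For general encoders in the model, the Holevo information obeys one proportional to $\epsilon^2\log d$ (Theorem 4).

Several ingredients are borrowed. Continuing a symmetric semigroup to complex times is classical [8], and interpolating in a noise rate underlies zero-noise extrapolation [9]. The function theory is standard [10]. Our construction uses the Rosen–Zener pulse [11] as a matched absorber, in the spirit of [12], and composes pulses to synthesize a response function, as quantum signal processing does for unitary dynamics [13]. Theorem 3 uses a generalized convexity argument of the kind developed in [14]. The entropy inequality behind Theorem 4 is a quantum relative of the classical dissipation bounds in [15]–[17]. To our knowledge, the leakage results are new.

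Section II fixes the model. Section III states and proves the results, and Section IV concludes.

## II. Preliminaries

### A. Notation

We write $\log$ for the base-2 logarithm, $\ln$ for the natural logarithm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A channel is a completely positive trace-preserving map, and it is unital if it fixes $I$.

The Schur class $\mathcal S$ consists of the holomorphic functions $G$ on $\{\operatorname{Re}\kappa>0\}$ with $|G|\le1$. A finite Blaschke product is a unimodular constant times finitely many factors
$$b_\zeta(\kappa)=\frac{\kappa-\zeta}{\kappa+\bar\zeta},\qquad \operatorname{Re}\zeta>0 .$$
We use four facts from [10, Chapters I–II], transferred from the disc to the half-plane.

- **Riesz.** The zeros of a nonzero $f\in\mathcal S$ define a convergent Blaschke product, and dividing $f$ by it leaves a zero-free member of $\mathcal S$.
- **Carathéodory.** Every $G\in\mathcal S$ is a locally uniform limit of finite Blaschke products.
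- **Pick.** For distinct $\kappa_i>0$ and real $y_i$, some $G\in\mathcal S$ has $G(\kappa_i)=y_i$ for all $i$ if and only if the matrix $[(1-y_iy_j)/(\kappa_i+\kappa_j)]$ is positive semidefinite.
- **Schwarz–Pick.** If $G\in\mathcal S$ and $t=|b_\zeta(\kappa)|$, then $|G(\kappa)|\le(|G(\zeta)|+t)/(1+t|G(\zeta)|)$.

### B. Distance Measures Between Quantum States

The entropy is $S(\rho)=-\operatorname{Tr}\rho\log\rho$, the relative entropy is $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The relative entropy is jointly convex, lower semicontinuous, and nonincreasing under channels [18].

### C. Information Leakage and Maximal Quantum Leakage

Let the secret $X$ have full support on a finite alphabet $\mathcal X$, and let $\rho_x$ encode the value $x$. By [2, Theorem 1] and semidefinite duality [19], the MQL satisfies
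$$2^{\mathcal Q}=\max_{\{E_x\}}\sum_x\operatorname{Tr}(\rho_xE_x)=\min\{\operatorname{Tr}Y: Y\ge\rho_x\text{ for all }x\},\tag{1}$$
where $\{E_x\}$ ranges over positive operator-valued measures (POVMs).

### D. Perturbation Setting and Objective

An *encoder* acts on a workspace of dimension $d$. For each $x$, it prepares an arbitrary state and applies finitely many steps. Each step is either a unital channel or an evolution, over a finite time interval, of the form
$$\dot\rho=-i[H(t),\rho]-\sum_j e^{\theta s_j(t)}\,[V_j(t),[V_j(t),\rho]].\tag{2}$$
The sum is finite, $H$ and $V_j$ are Hermitian, and $s_j\in[-1,1]$. These coefficients are bounded and piecewise continuous. All the data may depend on $x$. The *calibration parameter* $\theta\in\mathbb R$ enters only as shown in (2).

Let $\rho_x(\theta)$ be the final state of the workspace. The adversary receives $\mathcal R(\rho_x(\theta))$, where the channel $\mathcal R$ depends on neither $x$ nor $\theta$. We denote the resulting MQL by $\mathcal Q(\theta)$.

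We call the noise in (2) *symmetric*, because its generator is self-adjoint for the Hilbert–Schmidt inner product. It includes dephasing, depolarizing and Pauli noise, and fluctuating crosstalk modelled as white noise. Resets and measurements are covered if their ancillas are counted in $d$ and discarded by $\mathcal R$. Errors in $H$, and uncertain amplitude damping rates, are not covered.

An *$\epsilon$-miscalibration*, for $\epsilon>0$, multiplies each nominal rate by a factor in $[e^{-\epsilon},e^{\epsilon}]$. This factor may depend on $j$, $t$, and $x$. For a suitable choice of the $s_j$, the nominal and actual devices are then the members $\theta=0$ and $\theta=\epsilon$ of one family. We mark quantities of the actual device by a prime, and we set
$$\tau=\tanh(\epsilon/2).$$

A *certificate* at $\theta$ is an upper bound on $\mathcal Q(\theta)$. Our objective is to find everything that given certificates imply about the leakage at another value. When there are several certificates, they refer to the same direction $(s_j)$, for example to a common scale of all rates.

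## III. Main Results

We first characterize the dependence of MQL on $\theta$ and apply the result to one and to several certificates. We then treat classical and stabilizer encoders, and finally derive relative-entropy-based bounds.

### A. Analytic Perturbation Bound

**Theorem 1.** *For every encoder and every $\theta_*\in\mathbb R$, there is $G\in\mathcal S$ such that*
$$d\,|G(e^\theta)|^2\le2^{\mathcal Q(\theta)}\quad\text{for all }\theta\in\mathbb R,$$
*with equality at $\theta=\theta_*$.*

*Proof.* Replace $\theta$ in (2) by a complex number $z$. The resulting matrix $\rho_x(z)$ is an entire function of $z$. If $|\operatorname{Im}z|<\pi/2$, then $\operatorname{Re}e^{zs_j}>0$, so along (2),
$$\frac{d}{dt}\|\rho\|_2^2=-2\sum_j\operatorname{Re}(e^{zs_j})\,\|[V_j,\rho]\|_2^2\le0 .$$
A unital channel $\Lambda$ does not increase this norm either, because $\Lambda(A)^\dagger\Lambda(A)\le\Lambda(A^\dagger A)$ for every matrix $A$. Hence $\|\rho_x(z)\|_2\le1$ in the strip, and the operator norm is also at most one.

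Let $\{E_x\}$ be optimal in (1) at $\theta_*$, and define
$$f(\kappa)=\frac1d\sum_x\operatorname{Tr}\big(\mathcal R^\dagger(E_x)\,\rho_x(\ln\kappa)\big),\qquad\operatorname{Re}\kappa>0 .$$
The operators $\mathcal R^\dagger(E_x)$ form a POVM on the workspace, so their traces add up to $d$. Therefore $f\in\mathcal S$. For real $\theta$ we have $0\le d\,f(e^\theta)\le2^{\mathcal Q(\theta)}$, and the second inequality is an equality at $\theta_*$. In particular, $f$ is not identically zero.

It remains to write $f$ as a squared modulus on the positive axis. Since $f\ge0$ there, its nonreal zeros come in conjugate pairs and its real zeros have even order. Let $B$ be the Blaschke product formed from the zeros with positive imaginary part and from the real zeros with half their multiplicity. Put $B^\#(\kappa)=\overline{B(\bar\kappa)}$.

By Riesz's theorem, $g=f/(BB^\#)$ is a zero-free member of $\mathcal S$, so it has a holomorphic square root. Then $G=B\sqrt g$ belongs to $\mathcal S$. On the positive axis $|B|=|B^\#|$, and hence $|G|^2=|f|=f$. ∎

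The next theorem shows that Theorem 1 misses no constraint of order $d$: every Schur function occurs.

**Theorem 2.** *Let $d\ge3$, $G\in\mathcal S$, and $\delta>0$, and let $J\subset\mathbb R$ be compact. There is an encoder with $|\mathcal X|=d$ such that, for all $\theta\in J$,*
$$d\,|G(e^\theta)|^2-\delta\;\le\;2^{\mathcal Q(\theta)}\;\le\;d\,|G(e^\theta)|^2+\frac d{d-2}+\delta .$$
*Its noise depends on neither time nor the secret, all $s_j$ equal $1$, and $\mathcal R$ is the identity.*

*Proof.* Put $\kappa=e^\theta$ and $M=d-2$. Label the levels $0,1,\dots,d-1$, and start in $|0\rangle$.

*Step 1: an absorber.* For each $n\ge2$, use the two noise operators
$$\frac{|1\rangle\langle n|+|n\rangle\langle1|}{\sqrt{2M}},\qquad\frac{i\,(|1\rangle\langle n|-|n\rangle\langle1|)}{\sqrt{2M}} .$$
Together they generate the jumps $1\to n$ and $n\to1$, each at rate $2\kappa/M$. Let $H(t)$ act only on levels $0$ and $1$. The state then keeps the form $\sigma\oplus cI_M$, where $\sigma$ is a $2\times2$ block and $0\le c\le1/M$. With $P=|1\rangle\langle1|$,
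$$\dot\sigma=A\sigma+\sigma A^\dagger+2\kappa cP,\qquad A=-iH-\kappa P .$$

Let $U_s$ be the propagator of $\dot\psi=A\psi$ from time $s$ to the final time. It is a contraction, since $A+A^\dagger=-2\kappa P\le0$. Take the initial time to be $0$, and put $\psi=U_0|0\rangle$. The final block is
$$\sigma=\psi\psi^\dagger+\int 2\kappa\,c(s)\,U_sPU_s^\dagger\,ds .$$
Because $\frac{d}{ds}U_sU_s^\dagger=2\kappa\,U_sPU_s^\dagger$, the integral lies between $0$ and $I/M$. The full state therefore satisfies
$$\psi\psi^\dagger\le\rho\le\psi\psi^\dagger+I/M .$$

As the last step, apply the shift $|n\rangle\mapsto|n+x\bmod d\rangle$. In (1), choose $E_x=|x\rangle\langle x|$ and $Y=(\|\psi\|^2+1/M)I$. This gives
$$d\,|\langle0|\psi\rangle|^2\le2^{\mathcal Q(\theta)}\le d\,\|\psi\|^2+\frac d{d-2}.\tag{3}$$

*Step 2: one Blaschke factor.* Write $\zeta=\lambda-i\Delta$ with $\lambda>0$, and consider the pulse
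$$H(t)=\Delta P+i\,\Omega(t)\big(|0\rangle\langle1|-|1\rangle\langle0|\big),\qquad\Omega(t)=\lambda\operatorname{sech}\lambda t .$$
With $\mu=\kappa+i\Delta$, the equation $\dot\psi=A\psi$ reads
$$\dot\psi_0=\Omega\psi_1,\qquad \dot\psi_1=-\Omega\psi_0-\mu\psi_1 .$$
Substitution shows that it is solved by
$$\psi_0(t)=\frac{\mu-\lambda\tanh\lambda t}{\mu+\lambda},\qquad\psi_1(t)=-\frac{\lambda\operatorname{sech}\lambda t}{\mu+\lambda}.$$
This solution tends to $|0\rangle$ as $t\to-\infty$. As $t\to+\infty$, it tends to
$$\frac{\mu-\lambda}{\mu+\lambda}\,|0\rangle=b_\zeta(\kappa)\,|0\rangle .$$

Since $|\mu+\lambda|\ge\lambda$, the solution at times $\pm T$ is within $2e^{-\lambda T}$ of its limits. By contractivity, the pulse restricted to $[-T,T]$ maps $|0\rangle$ to within $4e^{-\lambda T}$ of $b_\zeta(\kappa)|0\rangle$. This holds uniformly in $\kappa>0$.

*Step 3: composition.* By Carathéodory's theorem, approximate $G$ uniformly on $e^J$ by a finite Blaschke product. Apply one truncated pulse for each factor, one after another. The propagators are contractions and $|b_\zeta|\le1$, so the errors add. For a good enough approximation and large enough $T$, both $|\langle0|\psi\rangle|^2$ and $\|\psi\|^2$ are within $\delta/d$ of $|G(\kappa)|^2$ on $e^J$. The claim follows from (3). ∎

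The two theorems identify the optimal use of certificates.

**Corollary 1.** *Let $\theta_0,\dots,\theta_k$ be distinct reals and let $\ell_1,\dots,\ell_k\in[0,1]$. Let $y_*$ be the maximum of $y_0$ over $y\in\mathbb R^{k+1}$ subject to*
$$y_j^2\le\ell_j\ \ (1\le j\le k),\qquad\left[\frac{1-y_iy_j}{\cosh\frac{\theta_i-\theta_j}{2}}\right]_{i,j=0}^k\ge0 .\tag{4}$$

*(a) Every encoder with $2^{\mathcal Q(\theta_j)}\le d\ell_j$ for $1\le j\le k$ has $2^{\mathcal Q(\theta_0)}\le d\,y_*^2$.*

*(b) For $d\ge5$ and $\delta>0$, some encoder with $|\mathcal X|=d$ has $2^{\mathcal Q(\theta_j)}\le d\ell_j+2$ for $1\le j\le k$, and $2^{\mathcal Q(\theta_0)}\ge d\,y_*^2-\delta$.*

*Proof.* Put $\kappa_i=e^{\theta_i}$. Since $\kappa_i+\kappa_j=2\sqrt{\kappa_i\kappa_j}\cosh\frac{\theta_i-\theta_j}2$, the matrix condition in (4) is Pick's condition.

For (a), take $G$ from Theorem 1 with $\theta_*=\theta_0$, and multiply it by a phase so that $G(\kappa_0)\ge0$. The function $(G+G^\#)/2$ belongs to $\mathcal S$ and takes the values $y_j=\operatorname{Re}G(\kappa_j)$. These values satisfy (4), and $d\,y_0^2=2^{\mathcal Q(\theta_0)}$.

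For (b), interpolate an optimal $y$ by Pick's theorem and apply Theorem 2, noting that $d/(d-2)\le5/3$. ∎

Let $C$ be the positive definite matrix with entries $\operatorname{sech}\frac{\theta_i-\theta_j}2$, and let $Z=\operatorname{diag}(y)$. By the Schur complement, the matrix condition in (4) is equivalent to
$$\begin{pmatrix}C&Z\\Z&C^{-1}\end{pmatrix}\ge0 .$$
Thus $y_*$ is the value of a semidefinite program whose size depends only on $k$.

### B. Leakage from One or Several Certificates

**Corollary 2.** *For any encoder and any $\epsilon$-miscalibration, the numbers $y=\sqrt{2^{\mathcal Q}/d}$ and $y'=\sqrt{2^{\mathcal Q'}/d}$ satisfy*
$$y'\le\frac{y+\tau}{1+\tau y},\qquad y\le\frac{y'+\tau}{1+\tau y'} .\tag{5}$$

*Proof.* We have $b_1(e^\epsilon)=\tau$. Apply the Schwarz–Pick inequality to the function of Theorem 1 with $\theta_*=\epsilon$, and use that $(y+\tau)/(1+\tau y)$ increases with $y$. Exchanging the two devices gives the second inequality. ∎

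For $y,y'<1$, (5) says that $\operatorname{artanh}\sqrt{2^{\mathcal Q}/d}$ changes by at most $\epsilon/2$.

To see that this is sharp, apply Theorem 2 to $G=b_\zeta$ with $\zeta=e^{-a}$ and $a\ge0$. Then $G(e^\theta)=\tanh\frac{\theta+a}2$, so the first inequality in (5) becomes an equality as $d\to\infty$, at every nominal level $y=\tanh(a/2)$. The case $a=0$ gives, for every $d\ge3$ and $\delta>0$, an encoder with
$$2^{\mathcal Q}\le\frac d{d-2}+\delta,\qquad 2^{\mathcal Q'}\ge d\tanh^2(\epsilon/2)-\delta .\tag{6}$$

Its nominal leakage is negligible for large $d$, yet the actual device leaks all but about $2\log(2/\epsilon)$ bits when $\epsilon$ is small. The nominal pulse is matched to the absorber, which swallows the whole amplitude. A mismatched absorber reflects the amplitude $\tau$, and the reflected part reveals $x$. The rate error responsible is static and independent of the secret.

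Additional certificates remove this failure.

**Corollary 3.** *Let $\epsilon>0$ and $k\ge1$.*

*(a) Define $\theta_1,\dots,\theta_k$ by $\tanh(\theta_j/2)=\tau\cos\frac{(2j-1)\pi}{2k}$. For every encoder and all $|\theta|\le\epsilon$,*
$$2^{\mathcal Q(\theta)/2}\le\Big(1+\frac2\pi\ln k\Big)\max_j2^{\mathcal Q(\theta_j)/2}+(1+e^\epsilon)\sqrt d\,\Big(\frac{\sinh(\epsilon/2)}2\Big)^k .$$

*(b) For $d\ge5$ and any $\theta_1,\dots,\theta_k\in\mathbb R$, some encoder with $|\mathcal X|=d$ has $\mathcal Q(\theta_j)\le1$ for all $j$, and*
$$\max_{|\theta|\le\epsilon}\mathcal Q(\theta)\ge\log d-2k\log\frac4{1-e^{-\epsilon}} .$$

*Proof.* Use the coordinate $w=(\kappa-1)/(\kappa+1)=\tanh(\theta/2)$. It maps the half-plane onto the unit disc, and the range $|\theta|\le\epsilon$ onto $[-\tau,\tau]$. Let $w_j$ correspond to $\theta_j$, and put $\omega(w)=\prod_j(w-w_j)$.

We use two facts from [20]. First, $\max_{[-\tau,\tau]}|\omega|\ge2(\tau/2)^k$, with equality for the Chebyshev nodes in (a). Second, polynomial interpolation at these nodes has Lebesgue constant at most $1+\frac2\pi\ln k$.

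(a) Take $G$ from Theorem 1 with $\theta_*=\theta$, and regard it as a function of $w$. Let $p$ be the polynomial of degree less than $k$ that interpolates it at the nodes. Hermite's formula gives
$$G(w)-p(w)=\frac{\omega(w)}{2\pi i}\oint\frac{G(\xi)\,d\xi}{\omega(\xi)(\xi-w)},$$
where we let the radius of the contour increase to $1$. The nodes are symmetric about $0$, so $|\omega(\xi)|\ge(1-\tau^2)^{k/2}$ on the unit circle. Hence
$$|G(w)-p(w)|\le\frac{2(\tau/2)^k}{(1-\tau)(1-\tau^2)^{k/2}}=(1+e^\epsilon)\Big(\frac{\sinh(\epsilon/2)}2\Big)^k .$$
Also $|p(w)|\le(1+\frac2\pi\ln k)\max_j|G(w_j)|$. Multiplying by $\sqrt d$ proves (a).

(b) Take $G=\prod_j(w-w_j)/(1-ww_j)$, which belongs to $\mathcal S$ and vanishes at the nodes. Since $|1-ww_j|\le1+\tau$ on $[-\tau,\tau]$,
$$\max_{[-\tau,\tau]}|G|\ge2\Big(\frac{\tau}{2(1+\tau)}\Big)^k=2\Big(\frac{1-e^{-\epsilon}}4\Big)^k .$$
Apply Theorem 2 with $J=[-\epsilon,\epsilon]\cup\{\theta_1,\dots,\theta_k\}$ and a small enough $\delta$. ∎

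Both $\frac12\sinh(\epsilon/2)$ and $\frac14(1-e^{-\epsilon})$ equal $\frac\epsilon4(1+O(\epsilon))$. As $\epsilon\to0$, the threshold number of certificates is therefore
$$(1+o(1))\,\frac{\log d}{2\log(4/\epsilon)} .$$
Above the threshold, the leakage on the whole interval exceeds the largest certificate by at most $2\log(2+e^\epsilon+\frac2\pi\ln k)$ bits. With a fixed fraction fewer certificates, at any locations chosen in advance, a fixed fraction of $\log d$ can go undetected.

### C. Classical and Stabilizer Encoders

Call an encoder *classical* if, in a fixed basis, its initial states are diagonal, its channels act on diagonal states as doubly stochastic matrices, and (2) acts on them as a jump process with symmetric rates $c_{ij}=c_{ji}$.

Call it a *stabilizer* encoder if it acts on qubits, $H=0$, its channels are Clifford unitaries, and each $V_j$ is a real multiple of a Pauli string. The initial states of a stabilizer encoder are arbitrary.

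**Theorem 3.** *Put $m=d$ for a classical encoder and $m=d^2$ for a stabilizer encoder. Under any $\epsilon$-miscalibration,*
$$e^{-\epsilon}(\log m-\mathcal Q)\le\log m-\mathcal Q'\le e^{\epsilon}(\log m-\mathcal Q).$$
*In particular, $|\mathcal Q-\mathcal Q'|\le\epsilon\log m$.*

*Proof.* Put $r=e^{-\epsilon}$. Let $u$ and $v$ be the distributions of the actual and the nominal classical process, started from the same distribution $p$. We first show that, at all times,
$$u_i\le v_i^{\,r}\quad\text{for all }i.\tag{7}$$
By continuity, we may assume that $p$ is strictly positive. Doubly stochastic evolution preserves this.

Set $\alpha=2/(1-r)$ and $\beta=\alpha-2=r\alpha$, and let $\phi(u,v)=u^\alpha v^{-\beta}$. Then $\phi_{uu}$ and $\phi_{vv}$ are positive, and
$$\frac{\phi_{uu}\phi_{vv}}{\phi_{uv}^2}=\frac{(\alpha-1)(\beta+1)}{\alpha\beta}=\frac{(1+r)^2}{4r}\ge\frac{(1+\kappa)^2}{4\kappa}\qquad(r\le\kappa\le1/r).$$
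Consequently, for these $\kappa$ and all real $a,b$,
$$\kappa\phi_{uu}a^2+(1+\kappa)\phi_{uv}ab+\phi_{vv}b^2\ge0 .\tag{8}$$

The case $\kappa=1$ shows that $\phi$ is convex. A doubly stochastic step therefore does not increase $W=\sum_i\phi(u_i,v_i)$. During the jump process, the actual rates are $\kappa_{ij}c_{ij}$ with $\kappa_{ij}=\kappa_{ji}\in[r,1/r]$, and
$$\dot W=-\sum_{i<j}c_{ij}\Big[\kappa_{ij}(u_i-u_j)(\phi_u^i-\phi_u^j)+(v_i-v_j)(\phi_v^i-\phi_v^j)\Big].$$
Here a superscript $i$ denotes evaluation at $(u_i,v_i)$. Each bracket is the integral of the form (8), with $a=u_i-u_j$ and $b=v_i-v_j$, along the segment from $(u_j,v_j)$ to $(u_i,v_i)$. Hence $\dot W\le0$. Initially $W=\sum_ip_i^2\le1$. So $u_i^\alpha\le v_i^\beta$ for every $i$, which is (7).

By concavity, (7) gives, for every $q>0$,
$$u_i\le rq^{r-1}v_i+(1-r)q^r .\tag{9}$$

For a stabilizer encoder, write $\rho_x=\sum_Pv_P\,P\sigma_xP$. Here $\sigma_x$ is the noiseless output, and $v$ is the law of the accumulated error on the $d^2$ Pauli strings, taken modulo phases. Clifford gates permute these strings. Each noise term multiplies the error by a fixed string, which is an involution, so the jump rates are symmetric. Thus (9) applies to this law as well. Moreover, $\sum_PP\sigma_xP=dI$.

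In both cases we obtain
$$\rho_x'\le rq^{r-1}\rho_x+(1-r)q^r\frac md\,I .$$
Applying $\mathcal R$ and the minimization in (1) yields
$$2^{\mathcal Q'}\le rq^{r-1}2^{\mathcal Q}+(1-r)q^rm .$$
The choice $q=2^{\mathcal Q}/m$ gives $2^{\mathcal Q'}/m\le(2^{\mathcal Q}/m)^r$, which is the first inequality. Exchanging the two devices gives the second. ∎

For classical encoders, the factors $e^{\pm\epsilon}$ cannot be improved. A secret bit that flips at rate $c$ for unit time has $2^{\mathcal Q}=1+e^{-2c}$, so $1-\mathcal Q\sim c\log e$ as $c\to0$.

### D. Relative-Entropy-Based Leakage

For general encoders, a single certificate still controls the average leakage of the actual device.

**Theorem 4.** *For any encoder, any $\epsilon$-miscalibration, and any distribution of $X$, the Holevo information $\chi'$ of the states released by the actual device satisfies*
$$\chi'\le\mathcal Q+\tanh^2(\epsilon/2)\,(\log d-\mathcal Q).$$
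*The constant $\tanh^2(\epsilon/2)$ cannot be decreased uniformly in $d$.*

*Proof.* Put $\eta=\sinh^2(\epsilon/2)$. We first show that the workspace states satisfy
$$D(\rho_x'\|\rho_x)\le\eta\,S(\rho_x').\tag{10}$$
Let $u(t)$ and $v(t)$ be the actual and nominal states. Mixing the initial state with a little of $I/d$ keeps both positive definite. Lower semicontinuity removes this modification at the end.

Let $h$ be the Hessian of $D$ at $(u,v)$. It is a positive semidefinite bilinear form, by joint convexity. Consider one noise term, and write $\partial A=i[V,A]$. The term contributes $\kappa\,\partial^2u$ to $\dot u$ and $\partial^2v$ to $\dot v$, where $|\ln\kappa|\le\epsilon$. Put $\xi_1=(\partial u,0)$ and $\xi_2=(0,\partial v)$.

The gradients $\nabla_1D$ and $\nabla_2D$ are covariant under simultaneous unitary conjugation of $u$ and $v$. Hence $\partial\nabla_iD$ is the derivative of $\nabla_iD$ in the direction $\xi_1+\xi_2$. Since $\operatorname{Tr}(A\,\partial B)=-\operatorname{Tr}(B\,\partial A)$,
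$$\operatorname{Tr}(\nabla_1D\;\partial^2u)=-h(\xi_1+\xi_2,\xi_1),\qquad\operatorname{Tr}(\nabla_2D\;\partial^2v)=-h(\xi_1+\xi_2,\xi_2).$$
With $\xi=\frac{1+\kappa}2\xi_1+\xi_2$, the contribution of this term to $\dot D$ is therefore
$$-h(\xi_1+\xi_2,\,\kappa\xi_1+\xi_2)=-h(\xi,\xi)+\frac{(\kappa-1)^2}4h(\xi_1,\xi_1)\le\eta\,\kappa\,h(\xi_1,\xi_1).$$

The function $D(u\|v)+S(u)$ is linear in $u$. The same computation thus shows that the term contributes $\kappa\,h(\xi_1,\xi_1)$ to $\dot S(u)$. Hamiltonian terms change neither quantity. Unital channels do not increase $D$ and do not decrease $S$. So $D-\eta S$ is nonincreasing, and it starts at a nonpositive value. This proves (10).

Now let $Y$ be optimal in (1) for the nominal device. Put $\sigma=2^{-\mathcal Q}Y$ and $\bar S=\sum_xp_X(x)S(\rho_x')$. Operator monotonicity of the logarithm, data processing, and (10) give
$$\chi'\le\sum_xp_X(x)\,D(\mathcal R(\rho_x')\|\sigma)\le\mathcal Q+\sum_xp_X(x)\,D(\rho_x'\|\rho_x)\le\mathcal Q+\eta\bar S .$$
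Data processing also gives $\chi'\le\log d-\bar S$. Eliminating $\bar S$ proves the bound, since $\eta/(1+\eta)=\tau^2$.

Finally, take the encoder in (6) with $X$ uniform. A measurement recovers $X$ with probability at least $\tau^2-\delta/d$. Fano's inequality gives $\chi'\ge(\tau^2-\delta/d)\log d-1$, whereas $\mathcal Q$ stays bounded as $d\to\infty$. ∎

Inequality (10) also bounds the worst-case leakage after smoothing. The substate theorem [21] states that, for $0<\delta<1$ and $D(\rho\|\sigma)<\infty$, some state $\tilde\rho$ satisfies
$$F(\tilde\rho,\rho)\ge1-\delta,\qquad\tilde\rho\le(1-\delta)^{-1}2^{(D(\rho\|\sigma)+1)/\delta}\,\sigma .$$
Apply it to each pair of released states and use (1). The actual states then have fidelity at least $1-\delta$ with an ensemble whose MQL is at most
$$\mathcal Q+\frac{\sinh^2(\epsilon/2)\log d+1}{\delta}+\log\frac1{1-\delta}.$$

### E. Numerical Illustration

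The table evaluates the formulas above for $d=2^{100}$ and $\epsilon=0.01$. In the rows with one certificate, the nominal MQL is below $10^{-29}$ bits.

| Encoder | Certificates | Leakage of the actual device |
|---|---|---|
| General | one | worst-case MQL is 84.7 bits (Corollary 2) |
| General | any five, each of one bit | MQL can exceed 13.4 bits (Corollary 3b) |
| General | six, at Chebyshev nodes | MQL exceeds the largest certificate by at most 2.9 bits (Corollary 3a) |
| Stabilizer | one | MQL is at most 2.0 bits (Theorem 3) |
| Classical | one | MQL is at most 1.0 bit (Theorem 3) |
| General | one | Holevo information is at most 0.0025 bits (Theorem 4) |

## IV. Conclusion

For encoders built from unital gates and symmetric Markovian noise, transferring MQL certificates along a calibration direction is an interpolation problem for bounded analytic functions. One certificate can miss almost all of the leakage, while a number proportional to $\log d/\log(1/\epsilon)$ controls it at every depth. Classical and stabilizer encoders need only one.

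The extremal encoders use $d$ secrets and a level that the noise does not touch. They establish the worst case and do not show that typical hardware is fragile. Open problems include the exact worst case for alphabets much smaller than the workspace, and the number of certificates needed when several calibration parameters vary independently.
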